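# Which Identifiers Can Count? A Dimension Threshold for Initialization-free Network Size Estimation with Additive Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents with distinct integer identifiers can learn the size of their network from any initial condition, using no global information. We ask what happens when the identifiers are distinct points of a compact polyhedron of dimension $p$. We consider time-invariant, continuous-time algorithms on connected undirected graphs in which each agent receives the sum of its neighbors' signals. The dynamics must either settle or be ultimately bounded, and discontinuities are regularized in both the state and the identifier. In this class, a fixed number of scalar signals suffices for all network sizes if and only if $p\le1$. For $p\ge2$, counting up to $n$ agents takes $\Theta(pn)$ signals, and no fixed number gives even a constant-factor estimate for all sizes. The lower bound rests on a theorem of Borsuk–Ulam type: if $p\ge2$ and $m$ is a power of two, every continuous map from the $m$-point subsets of $\mathbb R^p$ to $\mathbb R^{pm-1}$ takes the same value on two *disjoint* sets.

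## I. Introduction

Many distributed estimators and controllers are tuned using the number $N$ of agents. When agents may come and go, this number has to be computed by the network itself. Lee, Kim, Lee and Shim [1] give an estimator with two features:

- **(F1)** The dynamics of an agent is designed without global information.
- **(F2)** The estimate becomes correct from every initial condition.

Their agents carry distinct positive integers and exchange three scalar signals. The design uses three properties of these identifiers. They are *distinct*, which breaks symmetry. They are *ordered*, so the largest one marks a leader. They are *discrete*, so the largest one can be recovered by rounding and bounds $N$ from above.

The purpose of this paper is to find out whether distinctness is enough. Heterogeneous agents already differ in continuous quantities, such as a natural frequency, a phase, or a sensor's gain and offset. Can these serve as identifiers?

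The answer depends on their dimension. On the positive side, we start from the first stage of [1], at whose equilibrium the leader's penalty term is $N$ times the common state. Replacing the penalty by a Lagrange multiplier makes this term exactly $N$. This gives an estimator with four signals and unit coupling gains for arbitrary distinct real identifiers. With a fixed larger number of signals, it extends to the circle and to every compact one-dimensional polyhedron. Thus neither discreteness nor a continuous ordering is needed.

For planar identifiers, (F1) and (F2) become incompatible. We prove this for algorithms with additive coupling that settle or are ultimately bounded, a class that contains the algorithm of [1] and is defined in Section II. Suppose that two networks with disjoint sets of identifiers have equilibria in which the same signals cross a cut. They can then be spliced into one network in which no agent notices a change. On the line, transmitting the largest identifier prevents such a coincidence. In the plane, we show that preventing it takes a number of signals proportional to the network size.

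### A. Literature Survey

The closest work is [1]. Its precursor [2] and the recent discrete-time design [3] use a designated agent and a gain chosen from global information. Random labels give statistical estimates of $N$ [4], and exact counting in anonymous round-based networks is possible with a known number of leaders [5]. We know of no earlier result relating the communication needed for counting to the dimension of the identifiers.

Our algorithm combines the primal-dual coupling of [6], the augmented Lagrangian dynamics of [7], and the proportional-integral averaging of [8]. Its extension to higher dimensions uses generic linear projections, as in [9].

Splicing networks to deceive an algorithm goes back to Angluin [10] for anonymous agents. Göös and Suomela [11] splice networks with discrete identifiers and obtain lower bounds in bits. Real-valued signals escape their counting argument, so we use topology. Our coincidence theorem is a continuous relative of the Kneser–Lovász theorem [12], and its proof uses a variant of the epicycle manifolds described in [13]. It is known that planar point sets cannot be sorted continuously [14], but this does not exclude counting by other means. The use of degree theory for discontinuous dynamics is in the spirit of Ryan [15].

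### B. Notation and Preliminaries

The neighbors of agent $i$ form the set $\mathcal N_i$, and $\mathcal L$ is the graph Laplacian. For a connected undirected graph, $\mathcal L$ is positive semidefinite and its kernel is spanned by the all-ones vector $1_N$. We write $|\cdot|$ for the Euclidean norm and $\lceil\cdot\rfloor$ for rounding. For a stack $\xi$ of agent states, $\|\xi\|:=\max_i|\xi_i|$.

A compact polyhedron is the union of a finite simplicial complex in some $\mathbb R^K$. The $m$-point subsets of $\mathbb R^p$ are topologized as tuples of distinct points modulo permutations.

Cohomology has $\mathbb Z_2$ coefficients, and $w_{\rm top}$ denotes the top Stiefel–Whitney class. We use the following standard facts [16]. If a section $s$ of a vector bundle over $B$ has no zero on $B_0\subset B$, it pulls the Thom class back to a class $e(s)\in H^*(B,B_0)$. This class is unchanged by homotopies without zeros on $B_0$, and it vanishes if $s$ has no zero. It equals $w_{\rm top}$ when $B_0=\emptyset$. For any section $s'$ of a second bundle $W$, we have $e(s\oplus s')=e(s)\smile w_{\rm top}(W)$.

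### C. Organization

Section II presents the model, the algorithm and the main result. Section III gives two examples, and Section IV concludes. The supporting proofs are in the Appendix.

## II. Network Size Estimation with Continuous Identifiers

Fix an identifier space $X\subset\mathbb R^K$. A *network* is a graph on $N$ agents satisfying the following.

**Assumption 1.** *The graph is connected and undirected, and its agents carry pairwise distinct identifiers $a_i\in X$.*

An *algorithm with $d$ signals* is a rule, common to all agents and all networks, of the form

$$
\dot\xi_i\in F\Big(a_i,\xi_i,|\mathcal N_i|,\sum_{j\in\mathcal N_i}y_j\Big),\qquad y_i=H(a_i,\xi_i)\in\mathbb R^d,\qquad \hat N_i=O(a_i,\xi_i).\tag{1}
$$

The state $\xi_i$ ranges over a Euclidean space of any finite dimension. The map $H$ is continuous and $O$ is arbitrary. For each degree, $F$ is upper semicontinuous in its other arguments jointly, with nonempty compact convex values.

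This covers continuous vector fields and the Krasovskii regularizations of locally bounded discontinuous ones. It covers diffusive coupling with gains depending on the agent's own state, since $\sum_j(y_j-y_i)=\sum_jy_j-|\mathcal N_i|y_i$.

The algorithm *counts* a network if, along every solution, $\hat N_i(t)=N$ for all $i$ and all large $t$. It is *admissible* if it satisfies the following.

**Assumption 2.** *For each connected graph and each compact set $\mathcal K$ of tuples of distinct identifiers, at least one of the following holds for the solutions with identifiers in $\mathcal K$.*

- **(S)** *Settling. There are $R$ and a function $\varepsilon(t)\downarrow0$ such that every solution with $\xi(0)=0$ satisfies $\|\xi(t)\|\le R$ and $\|\dot\xi(t)\|\le\varepsilon(t)$ for almost all $t\ge0$.*
- **(U)** *Ultimate boundedness. There is $R$ such that, for each $\rho$, the solutions with $\|\xi(0)\|\le\rho$ are uniformly bounded and satisfy $\|\xi(t)\|\le R$ from some common time on.*

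Condition (S) allows integrator states with conserved sums, and (U) allows persistent oscillation. The algorithm of [1] has the form (1) with $X=\mathbb Z_+$ and $d=3$, and its convergence estimates give (S).

### A. Proposed Algorithm

Choose continuous *scores* $g_1,\dots,g_r:X\to\mathbb R$. They *isolate* a finite set $A\subset X$ if at least one of them has a unique maximizer on $A$.

> **Algorithm 1.** For each $c=1,\dots,r$, agent $i$ sets $b_i=g_c(a_i)$ and runs one copy of the following dynamics.
>
> **Initialization:** arbitrary.
>
> **Concentration of the count.** With $e_i:=\max\{\lambda_i+b_i-z_i,\,0\}$,
> $$\begin{aligned}\dot z_i&=-1+e_i+\sum_{j\in\mathcal N_i}(z_j-z_i)+\sum_{j\in\mathcal N_i}(\mu_j-\mu_i),\\ \dot\mu_i&=-\sum_{j\in\mathcal N_i}(z_j-z_i),\qquad \dot\lambda_i=e_i-\lambda_i.\end{aligned}\tag{2}$$
>
> **Distribution of the count.**
> $$\begin{aligned}\dot x_i&=\lambda_i^2-x_i+\sum_{j\in\mathcal N_i}(x_j-x_i)+\sum_{j\in\mathcal N_i}(\nu_j-\nu_i),\\ \dot\nu_i&=-\sum_{j\in\mathcal N_i}(x_j-x_i).\end{aligned}\tag{3}$$
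>
> **Communicate:** $z_i,\mu_i,x_i,\nu_i$ of each copy, so that $d=4r$.
>
> **Output:** $\hat N_i=\lceil\max_c x_i^{(c)}\rfloor$, where $x_i^{(c)}$ belongs to copy $c$.

System (2) minimizes $\sum_iz_i$ subject to consensus and $z_i\ge b_i$. Its multipliers $\lambda_i$ add up to $N$ at equilibrium, and only agents with the top score can hold a nonzero multiplier. If there is just one such agent, the average of the $\lambda_i^2$ is $N^2/N=N$. System (3) computes this average. A tie can only lower it, which is why the output takes a maximum over the copies.

### B. Analysis and Main Result

We begin with the convergence of Algorithm 1, proved in Appendix A.

**Theorem 1.** *Algorithm 1 satisfies (S). Under Assumption 1, for any initial condition, all $x_i^{(c)}(t)$ in copy $c$ converge to a common limit that is at most $N$. The limit equals $N$ if $g_c$ has a unique maximizer among the identifiers. Hence the algorithm counts every network whose set of identifiers is isolated by the scores.*

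In particular, for any $X\subset\mathbb R$, the single score $g(a)=a$ counts all networks with four signals. Scores for other spaces are constructed in Appendix B.

**Lemma 1.** *Let $X$ be a compact polyhedron of dimension $p$.*

1. *If $p\le1$ and $X$ has $E$ edges, there are $2E+1$ scores that isolate every nonempty finite set.*
2. *For every $n$, there are $pn+1$ scores that isolate every nonempty set of at most $n$ points.*

We turn to the obstruction. Its topological part is proved in Appendix C.

**Lemma 2.** *Let $p\ge2$, $k\ge0$, $l\ge1$, $q=2^l$ and $m=2^{kl}$. There are a closed manifold $Z$ with a free action of $\Gamma=\mathbb Z_2^l$ and a continuous family of $m$-point sets $A(\zeta)\subset\mathbb R^p$, $\zeta\in Z$, with these properties.*

1. *For each $\zeta$, the $q$ sets $A(\gamma\zeta)$, $\gamma\in\Gamma$, are pairwise disjoint.*
2. *Let $W\to Z/\Gamma$ be the bundle whose fiber over an orbit consists of the functions from that orbit to $\mathbb R^D$, modulo constants. If $D(q-1)<p2^k$, then $w_{\rm top}(W)\ne0$. In particular, every continuous map $Z\to\mathbb R^D$ is then constant on some orbit.*

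Taking $l=1$ gives the coincidence theorem.

**Corollary 1.** *If $p\ge2$ and $m$ is a power of two, every continuous map from the $m$-point subsets of $\mathbb R^p$ to $\mathbb R^{pm-1}$ takes the same value on two disjoint sets.*

**Remark 1.** For $p=2$ this is sharp, because the coefficients of $\prod_{a\in A}(t-a)$ embed the $m$-point subsets of $\mathbb C$ in $\mathbb R^{2m}$. For $p=1$ and $m\ge2$ it fails, because $\max A$ separates disjoint sets. Invariance of domain alone gives two *different* sets with the same value, which is not enough for splicing.

Now suppose that $X$ contains a $p$-simplex. By three fixed similarities, place copies $A^1(\zeta),A^2(\zeta),A^3(\zeta)$ of $A(\zeta)$ in three disjoint closed balls inside that simplex. Let $\mathcal G(\zeta)$ be the network with these $3m$ identifiers in which two agents are adjacent exactly when they belong to different copies. For a state $\xi$ of this network, define

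$$
\sigma(\xi):=\Big(\sum_{a_i\in A^1(\zeta)}y_i,\ \sum_{a_i\in A^3(\zeta)}y_i\Big)\in\mathbb R^{2d}.
$$

Equilibria need not be unique or depend continuously on $\zeta$. Appendix D shows that a coincidence occurs nevertheless.

**Lemma 3.** *For an admissible algorithm with $2d(q-1)<p2^k$, there are $\zeta\in Z$ and equilibria $\xi^\gamma$ of the networks $\mathcal G(\gamma\zeta)$, $\gamma\in\Gamma$, such that $\sigma(\xi^\gamma)$ is independent of $\gamma$.*

Let $d(X,n)$ be the least number of signals of an admissible algorithm that counts all networks with at most $n$ agents. We can now state the main result.

**Theorem 2.** *Let $X$ be a compact polyhedron of dimension $p$, and consider admissible algorithms of the form (1) under Assumption 1.*

*(a) If $p\le1$ and $X$ has $E$ edges, one algorithm with $8E+4$ signals counts every network.*

*(b) If $p\ge2$ and $n\ge6$, then*
$$\frac{pn}{24}<d(X,n)\le4(pn+1).$$

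*(c) If $p\ge2$, there is no algorithm and constant $C\ge1$ such that $N/C\le\hat N_i(t)\le CN$ eventually holds for all agents, along every solution of every network.*

*Proof.* Part (a) and the upper bound in (b) follow from Theorem 1 and Lemma 1.

Suppose that $2d(q-1)<p2^k$, and take $\zeta$ and $\xi^\gamma$ from Lemma 3. List the orbit of $\zeta$ as $\zeta_1,\dots,\zeta_q$. Arrange the groups

$$
A^1(\zeta_1),\,A^2(\zeta_1),\,A^3(\zeta_1),\,A^1(\zeta_2),\,\dots,\,A^3(\zeta_q)
$$

in a cycle, and join each agent to all agents of the two adjacent groups. The result is connected and has $3mq$ agents. By Lemma 2, their identifiers are distinct.

Give each agent its state from the corresponding equilibrium $\xi^\gamma$. Its degree is still $2m$. With indices taken modulo $q$:

- an agent of $A^2(\zeta_c)$ has the same neighbors as before;
- an agent of $A^1(\zeta_c)$ hears $A^3(\zeta_{c-1})$ in place of $A^3(\zeta_c)$;
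- an agent of $A^3(\zeta_c)$ hears $A^1(\zeta_{c+1})$ in place of $A^1(\zeta_c)$.

Since the values of $\sigma$ agree, every agent receives the same sum as before. The assembled state is therefore an equilibrium. We have found constant solutions of two networks, of sizes $3m$ and $3mq$, along which some agent has the same output.

For (b), take $l=1$ and the largest $k$ with $6\cdot2^k\le n$. Both networks would have at most $n$ agents, and the algorithm could not count both. Hence $2d\ge p2^k>pn/12$.

For (c), choose $q>C^2$ and then $k$ so large that $2d(q-1)<p2^k$. The common output would be at least $3mq/C$ and at most $3mC$, a contradiction. ∎

**Remark 2.** The obstruction does not come from identifiers that are arbitrarily close. In the networks used for (b), all identifiers are at least $c_X/n$ apart, where $c_X>0$ depends only on $X$; see (6). Regularity in the identifier, on the other hand, is essential. An agent able to apply a discontinuous injection $X\to\mathbb R$ exactly could run Algorithm 1 with four signals.

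## III. Examples

The values below follow from Appendix A and are not numerical simulations.

First take the components simulated in [1], with identifiers $1,\dots,5$, then $6,\dots,15$, then $16,\dots,35$. With the score $g(a)=a$, the multipliers of agents $5$, $15$ and $35$ converge to $5$, $10$ and $20$. If the last two components are joined, the multiplier of agent $15$ tends to $0$ and that of agent $35$ tends to $30$. All coupling gains equal $1$, whereas the second-stage gain in [1] settles at $35^3$ in that component. The limits of the multipliers are unchanged under any increasing real relabeling.

Next take four agents with identifiers $(\pm1,\pm1)$, and use the two coordinates as scores. Each score has two maximizers. Giving both the multiplier $2$ produces an equilibrium with $x_i^{(c)}=(4+4)/4=2$, so all four agents report $2$. A third score repairs this example. Theorem 2 shows that no admissible algorithm repairs all examples.

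## IV. Conclusion

For admissible algorithms with additive coupling and identifiers in a compact polyhedron, features (F1) and (F2) can be achieved together exactly when the polyhedron has dimension at most one. In dimension $p\ge2$, counting up to $n$ takes $\Theta(pn)$ signals, which is the order needed to list every identifier.

We have not estimated the convergence time of Algorithm 1. The lower bound does not cover hybrid algorithms, agents that process each neighbor's message separately, or networks promised to have bounded degree. Whether the threshold persists in the last two settings is left open.

## Appendix

### A. Proof of Theorem 1

Fix one copy and write $w=(z,\mu,\lambda)$. System (2) is the globally Lipschitz system

$$
\dot z=-1_N+e-\mathcal Lz-\mathcal L\mu,\qquad\dot\mu=\mathcal Lz,\qquad\dot\lambda=e-\lambda.
$$

*Equilibria.* The equation $\mathcal Lz=0$ says that all $z_i$ agree. The equation $e=\lambda$ says that $\lambda_i\ge0$, $z_i\ge b_i$ and $\lambda_i(z_i-b_i)=0$. Summing the first equation gives $\sum_i\lambda_i=N$. The equilibria are therefore exactly the points with

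$$
z=(\max_jb_j)1_N,\quad\lambda\ge0,\quad\sum_i\lambda_i=N,\quad\lambda_i=0\text{ if }b_i<\max_jb_j,\quad\mathcal L\mu=\lambda-1_N.\tag{4}
$$

Such points exist because $\lambda-1_N\perp1_N$.

*Convergence of (2).* Let $\Delta$ denote the difference between two solutions. Since $\max\{\cdot,0\}$ is nondecreasing and $1$-Lipschitz, $|\Delta e|^2\le\Delta e^T(\Delta\lambda-\Delta z)$. Hence

$$
\begin{aligned}
\tfrac12\tfrac{d}{dt}|\Delta w|^2&=\Delta z^T\Delta e-\Delta z^T\mathcal L\Delta z+\Delta\lambda^T(\Delta e-\Delta\lambda)\\
&\le-|\Delta e-\Delta\lambda|^2-\Delta z^T\mathcal L\Delta z.
\end{aligned}\tag{5}
$$

Take the second solution to be an equilibrium. Then $w(t)$ is bounded, and LaSalle's principle gives $e=\lambda$ and $\mathcal Lz=0$ on its limit set. Along a solution in that set, $\lambda$ and $\mu$ are constant, so $\dot z$ is constant. Boundedness forces $\dot z=0$. Thus every limit point $w^*$ is an equilibrium. By (5), the distance to $w^*$ is nonincreasing, so $w(t)\to w^*$.

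*Convergence of (3).* The mean of $\nu$ is constant and affects no other variable. The mean of $x$ obeys $\dot{\bar x}=-\bar x+\frac1N\sum_i\lambda_i^2$. Each eigenvalue $\ell>0$ of $\mathcal L$ contributes a block with the Hurwitz characteristic polynomial $s^2+(1+\ell)s+\ell^2$. Apart from the mean of $\nu$, system (3) is thus a stable linear system with a convergent input. Its limit satisfies $\mathcal Lx=0$, so

$$
x_i(t)\to\frac1N\sum_j(\lambda_j^*)^2\le\frac1N\Big(\sum_j\lambda_j^*\Big)^2=N.
$$

By (4), equality holds when the maximizer is unique.

*Condition (S).* Let $b$ range over a compact set, and start at zero. Equilibria (4) with $\mu\perp1_N$ are uniformly bounded, so $w(t)$ is uniformly bounded by (5). Applying (5) to a solution and its time shifts shows that $|\dot w(t)|$ is nonincreasing. It is continuous in $b$ and tends to zero, so it tends to zero uniformly by Dini's theorem.

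The stable system (3) therefore has uniformly bounded inputs and states. The pair $(\dot x,\dot\nu)$ starts at zero and obeys the same system with inputs $2\lambda_i\dot\lambda_i$. These are uniformly bounded and tend to zero uniformly, and so does $(\dot x,\dot\nu)$. ∎

### B. Proof of Lemma 1

For part 1, parametrize each edge by $t\in[-1,1]$ and give it two scores that vanish off the edge. The first is $g=1-|t|$. The second, $g'$, equals $g$ for $t\le0$ and $g^2$ for $t\ge0$.

Suppose that $A$ meets the interior of this edge. Either $g$ has a unique maximizer on $A$, or its maximizers are $\pm t_0$ with $0<t_0<1$. In the second case, $g'\le g$ with equality at $-t_0$ and strict inequality at $t_0$, so $g'$ has the unique maximizer $-t_0$. If $A$ meets the interior of no edge, it consists of vertices. One more score, injective on the vertices, handles this case.

For part 2, let $r=pn+1$ and $g_c(a)=u_c^Ta$ with $u_c\in\mathbb R^K$. Fix $2\le N\le n$ and, for each $c$, indices $i_c\ne j_c$. Consider the tuples $(a_1,\dots,a_N,u_1,\dots,u_r)$ with distinct $a_i\in X$ and $u_c^T(a_{i_c}-a_{j_c})=0$ for all $c$. They form a semialgebraic set of dimension at most $pN+r(K-1)<rK$. Its projection to $(\mathbb R^K)^r$ has measure zero.

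Choose $(u_1,\dots,u_r)$ outside these finitely many projections. On each set of at most $n$ points, some $g_c$ is then injective. ∎

### C. Proof of Lemma 2

*Step 1: the manifolds.* Let $M_0=S^{p-1}$, with the involution $\iota v=-v$. Regard $S^1$ as the unit circle in $\mathbb C$, and define

$$
M_{j+1}=(S^1\times M_j\times M_j)\big/\big((\omega,v,v')\sim(-\omega,v',v)\big),\qquad\iota[\omega,v,v']=[\omega,\iota v,\iota v'].
$$

By induction, $M_j$ is a closed connected manifold of dimension $h_j=p2^j-1$, and $\iota$ has no fixed point.

*Step 2: the point sets.* Since $p\ge2$, we may regard $\mathbb C$ as a subspace of $\mathbb R^p$. Set $A_0(v)=\{v\}$ and

$$
A_{j+1}[\omega,v,v']=\big(2^{j+1}\omega+A_j(v)\big)\cup\big(-2^{j+1}\omega+A_j(v')\big).
$$

This respects the equivalence relation. We claim that

$$
A_j(v)\cup A_j(\iota v)\ \text{ has $2^{j+1}$ points, at mutual distances $\ge2$, of norm $\le2^{j+1}-1$.}\tag{6}
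$$

This holds for $j=0$. The two balls of radius $2^{j+1}-1$ centered at $\pm2^{j+1}\omega$ are at distance $2$ and lie in the ball of radius $2^{j+2}-1$ about the origin, which gives the induction step. In particular, $A_j(v)$ and $A_j(\iota v)$ are disjoint sets of $2^j$ points.

*Step 3: a map of odd degree.* We construct a continuous $\pi_j:M_j\to S^{h_j}$ with $\pi_j\circ\iota=-\pi_j$, together with a nonempty open set $U_j\subset S^{h_j}$ whose points have exactly one preimage.

Let $\pi_0$ be the identity. Given $\pi_j$, put $x=\pi_j(v)$ and $x'=\pi_j(v')$, and let $\pi_{j+1}[\omega,v,v']$ be the normalization of

$$
(x+x')+\omega(x-x')\in\mathbb C^{h_j+1}.\tag{7}
$$

This vector is unchanged by $(\omega,x,x')\mapsto(-\omega,x',x)$ and changes sign under $\iota$. If its imaginary part vanishes, then $\omega=\pm1$ or $x=x'$, and it equals $2x$ or $2x'$. So it is never zero.

Consider a unit vector $P+\mathrm iQ$ with $Q\ne0$. Any preimage has a unique representative with $\omega=e^{\mathrm i\theta}$ and $0<\theta<\pi$. The vector (7) equals $t(P+\mathrm iQ)$ with $t>0$ exactly when

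$$
x-x'=\frac{tQ}{\sin\theta},\qquad x+x'=t(P-Q\cot\theta).
$$

The condition $|x|=|x'|$ says that these two vectors are orthogonal, that is, $\cot\theta=P^TQ/|Q|^2$. This determines $\theta$. The remaining condition $|x-x'|^2+|x+x'|^2=4$ determines $t$. Hence there is exactly one solution $(\theta,x,x')$, and it depends continuously on $(P,Q)$.

Let $U_{j+1}$ consist of the unit vectors with $Q\ne0$ for which $x,x'\in U_j$. This set is open, and its points have exactly one preimage. It is nonempty, as we see by choosing $\omega=\mathrm i$ and distinct $x,x'\in U_j$.

The induced map $M_k/\iota\to\mathbb{RP}^{h_k}$ is a map of closed manifolds that is a homeomorphism over a nonempty open set. Its mod 2 degree is therefore one. It pulls the generator of $H^1(\mathbb{RP}^{h_k})$ back to the class $\alpha$ of the double cover $M_k\to M_k/\iota$. Consequently

$$
\alpha^{h_k}\ne0.\tag{8}
$$

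*Step 4: products.* Let $Z=M_k^l$, with $\Gamma$ acting by $\iota$ on each factor separately. With $\Lambda=2^{k+1}$, define

$$
A(v_1,\dots,v_l)=\Big\{\sum_{j=1}^l\Lambda^{j-1}\beta_j:\ \beta_j\in A_k(v_j)\Big\}.
$$

Take two different strings with $\beta_j\in A_k(v_j)\cup A_k(\iota v_j)$, and let $j$ be the last position at which they differ. By (6), their sums are at distance at least

$$
2\Lambda^{j-1}-2(\Lambda-1)\sum_{i<j}\Lambda^{i-1}=2.
$$

Thus $A(\zeta)$ has $m$ points and property 1 holds.

Decomposing functions on an orbit into characters of $\Gamma$ gives $W=\bigoplus_SL_S^{\oplus D}$, where $S$ runs over the nonempty subsets of $\{1,\dots,l\}$. The line bundle $L_S$ has first Stiefel–Whitney class $\sum_{j\in S}\alpha_j$, where $\alpha_j$ is the class $\alpha$ of the $j$th factor of $Z/\Gamma=(M_k/\iota)^l$. Therefore

$$
w_{\rm top}(W)=\prod_{S\ne\emptyset}\Big(\sum_{j\in S}\alpha_j\Big)^D.
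$$

As a formal polynomial over $\mathbb Z_2$, this product is nonzero and has degree $D(q-1)\le h_k$. By (8) and the Künneth formula, monomials with all exponents at most $h_k$ are linearly independent in $H^*(Z/\Gamma)$. Hence $w_{\rm top}(W)\ne0$.

Finally, a continuous map $Z\to\mathbb R^D$ defines a section of $W$. This section has a zero, which is an orbit on which the map is constant. ∎

### D. Proof of Lemma 3

The agents of $\mathcal G(\zeta)$ can be numbered continuously for $\zeta$ in a small open set. Two such numberings differ by permutations within the three groups, and these are automorphisms of the graph. The state spaces of the networks thus form a vector bundle $V\to Z$, on which the dynamics, the norm $\|\cdot\|$ and the continuous map $\sigma$ are well defined. The identifier tuples, over all $\zeta$ and all such numberings, form a compact set $\mathcal K$. We apply Assumption 2 to it.

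*Approximation.* We use two results from [17]. First, an upper semicontinuous map with nonempty convex values has, for each $\delta>0$, a locally Lipschitz single-valued approximation whose graph lies within $\delta$ of its graph (Theorem 1.12.1). Second, if the values are also closed, the differential inclusion is preserved under uniform limits of equi-Lipschitz approximate solutions whose graph errors tend to zero (Theorem 1.4.1).

Apply the first result to $F(\cdot,\cdot,2m,\cdot)$ and to $H$, with identifiers restricted to the three balls. Using the same approximations at every agent gives a vector field $f_\delta$ along the fibers of $V$, with a continuous local flow $\phi^\delta_t$.

Let $\rho=0$ in case (S), and $\rho=R+2$ in case (U). The following holds for every $T$.

> **(C)** For small $\delta$, all solutions of $f_\delta$ with $\|\xi(0)\|\le\rho$ exist on $[0,T]$. Any sequence of them with $\delta\to0$ has a subsequence along which $\zeta$ converges and the solutions converge uniformly to a solution of (1).

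To see this, take a ball whose radius exceeds the uniform bound on the true solutions by one, and stop each approximate solution on reaching its boundary. The stopped solutions are equi-Lipschitz. By Arzelà–Ascoli and the second result, applied agent by agent, a subsequence converges to a true solution up to the limiting stopping time. No true solution reaches that boundary, so no stopping occurs before $T$ when $\delta$ is small. This proves (C).

*Case (S).* Fix $T$, and let $0_\zeta$ be the zero state of $\mathcal G(\zeta)$. By Lemma 2 with $D=2d$, the continuous map $\zeta\mapsto\sigma(\phi_T^\delta(0_\zeta))$ is constant on some orbit. Let $\delta\to0$ and use (C). We obtain an orbit, and true solutions of its $q$ networks starting at zero, whose values of $\sigma$ agree at time $T$.

Their states at time $T$ have norm at most $R$. Since the right-hand side of the network inclusion has a closed graph, it contains a vector of norm at most $\varepsilon(T)$ at each of these states. Let $T\to\infty$ along a subsequence for which the orbit and the states converge. The limits are equilibria with equal values of $\sigma$.

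*Case (U).* Let $\hat V\to Z/\Gamma$ be the bundle whose fiber over an orbit is the direct sum of its $q$ state spaces, with the maximum norm. Let $f_\delta$ and $\phi_t^\delta$ act on each summand. The $q$ values of $\sigma$, taken modulo constants, define a fiber-preserving map $\hat\sigma:\hat V\to W$, where $D=2d$. It vanishes exactly when these values agree.

Let $\mathbb B\subset\hat V$ be the closed ball bundle of radius $R+2$, with projection $\Pi:\mathbb B\to Z/\Gamma$. Take $T>0$ to be the common time in (U). By (C) on $[0,2T]$, for small $\delta$,

$$
\|\phi_t^\delta(\xi)\|\le R+1\qquad\text{for all }\xi\in\mathbb B,\ t\in[T,2T].\tag{9}
$$

No point of $\partial\mathbb B$ is then a zero of $f_\delta$. Nor is it fixed by $\phi_t^\delta$ for any $0<t\le T$, because some multiple of $t$ lies in $[T,2T]$.

Regard $f_\delta$ as a section of $\Pi^*\hat V$. Deform it first through $(\phi_t^\delta(\xi)-\xi)/t$ as $t$ goes from $0$ to $T$, and then through $(\theta\phi_T^\delta(\xi)-\xi)/T$ as $\theta$ goes from $1$ to $0$. By the preceding paragraph and (9), no zero appears on $\partial\mathbb B$. The final section is $-\xi/T$. Hence $e(f_\delta)$ is the Thom class $\tau\in H^*(\mathbb B,\partial\mathbb B)$, and

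$$
e(f_\delta\oplus\hat\sigma)=\tau\smile\Pi^*w_{\rm top}(W).
$$

This class is nonzero by Lemma 2 and the Thom isomorphism. So $f_\delta$ and $\hat\sigma$ have a common zero in the compact set $\mathbb B$. Let $\delta\to0$ along a convergent subsequence of these zeros. Since $F$ has a closed graph and $H$ is continuous, the limit consists of $q$ equilibria with equal values of $\sigma$. ∎
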